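\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\tp}{^\top}
\newcommand{\SP}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the duality of quadratic functions on spherically convex sets and the factorization of strictly copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the strict sub-level sets of a quadratic function on the spherical section of a proper cone, at levels which are not eigenvalues, are Alexander dual to sets defined by the resolvent on the dual cone. It follows that a nonsingular copositive matrix with $k\ge1$ negative eigenvalues has a copositive inverse exactly when its unit zeros form a sphere of dimension $k-1$. This yields families of extreme copositive matrices $N^{-1}$, where $N$ is a nonnegative matrix whose zero pattern is a triangulated sphere. Our main result is that these matrices generate all strictly copositive ones. For $k\geq2$, a symmetric matrix is strictly copositive on a proper cone and has at most $k$ negative eigenvalues if and only if it equals $P\tp N^{-1}P$, where $N$ is such a matrix with $k$ negative eigenvalues and the rows of $P$ are interior to the dual cone. No bound on the order of $N$ is claimed.
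\end{abstract}

\noindent{\bf Keywords:} Sphere, quadratic functions, copositivity, Alexander duality, extreme rays.

\section{Introduction}

Let $\K\subset\R^n$ be a proper cone, let $\C=\SP^{n-1}\cap\K$ be the corresponding spherically convex set and let $A$ be a symmetric matrix. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min\{\langle Ax,x\rangle~:~x\in\C\}.
\end{equation}
Its value is nonnegative precisely when $A$ is $\K$-copositive. Ferreira, N\'emeth and Xiao \cite{FNX1,FNX2} approached \eqref{eq:problem} through spherical quasi-convexity, and proposed to use the geometry of the sphere for detecting copositivity. Their starting point \cite[Lemma~1]{FNX1} is that, below the second eigenvalue of $A$, each sub-level set is cut out of $\C$ by two opposite convex cones. Above that eigenvalue the convexity is lost \cite[Lemma~5]{FNX2}. But this is where copositivity becomes difficult: the Horn matrix, the first example of a copositive matrix which is not the sum of a positive semidefinite and a nonnegative one, has two negative eigenvalues. Our aim is to find what replaces convexity at the higher levels, and to use it to describe the strictly copositive matrices.

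The replacement is a duality. If $c$ is not an eigenvalue of $A$ and exactly $k\geq1$ eigenvalues lie below $c$, then the sets
\[
\{x\in\C~:~\langle Ax,x\rangle<c\},\qquad \{y\in\SP^{n-1}\cap\K^*~:~\langle (A-c{\rm I})^{-1}y,y\rangle\le0\}
\]
behave like complementary subsets of $\SP^{k-1}$ (Theorem~\ref{th:duality}). In particular, the first is empty exactly when the second has nonzero reduced cohomology in degree $k-1$. From this we determine when a nonsingular copositive matrix has a copositive inverse (Theorem~\ref{th:inverse}).

The duality singles out the following matrices. Let $N$ be symmetric, nonsingular and nonnegative, with zero diagonal and $k$ negative eigenvalues. The index sets of its zero principal submatrices form a simplicial complex. We call $N$ a \emph{sphere matrix} if this complex is a sphere of dimension $k-1$. This happens exactly when $N^{-1}$ is copositive, and if $N$ is also irreducible, then $N^{-1}$ spans an extreme ray of the copositive cone (Theorem~\ref{th:sphere}). The pentagon gives the Horn matrix. Our main result, Theorem~\ref{th:main}, states that \emph{$A$ is strictly $\K$-copositive if and only if}
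\begin{equation}\label{eq:factor}
A=P\tp N^{-1}P,
\end{equation}
\emph{where $N$ is an irreducible sphere matrix and the rows of $P$ are interior points of $\K^*$.} For the nonnegative orthant this means that $P$ has positive entries. If $A$ has $k\geq2$ negative eigenvalues, then the sphere can be taken of dimension $k-1$. We do not bound the order of $N$, and matrices which are not strictly copositive are obtained only as limits.

Let us compare this with earlier work. Sums of positive semidefinite and nonnegative matrices exhaust the copositive cone only for $n\le4$ \cite{Diananda,HallNewman}, and for $n\geq5$ this cone has no semidefinite representation \cite{BKT}. Its extreme rays have been classified for $n\le6$ \cite{Hildebrand2012,AHD}, and families of larger order appear in \cite{Baston,HoffmanPereira,Hildebrand2017,DickinsonZeeuw}. For $k=2$ our extreme matrices belong to the class studied by Hildebrand \cite{Hildebrand2017}. For $k\geq3$ we know of no earlier construction of these families, although individual members may be known. General certificates of copositivity on the orthant use polynomials of higher degree \cite{KlerkPasechnik}, partitions of the simplex \cite{BundfussDur} or vectors attached to its faces \cite{Dickinson}; see also the survey \cite{HUS}. In contrast, \eqref{eq:factor} is a single identity between quadratic forms, and the same family of matrices $N$ serves all proper cones.

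Theorem~\ref{th:duality} is a conic analogue of the inertia theorem for orthogonal subspaces \cite{Maddocks}, and Theorem~\ref{th:inverse} extends a result of Han and Mangasarian \cite{HanMangasarian}. Related dualities are known for systems of quadratic inequalities \cite{AgrachevLerario}, for quotients of convex functions \cite{Zhang} and for the Fourier--Sato transform of quadratic cones \cite{KS}. The proof of \eqref{eq:factor} uses a maximality argument in the style of Minty \cite{Minty} and an extension theorem of Brehm \cite{Brehm}. Graphs of nonexpansive maps between spheres, which occur in that proof, are a familiar tool in pseudo-Riemannian geometry; see \cite{DGK}.

Section~\ref{sec:basic} fixes the notation and states the results that we quote. Section~\ref{sec:duality} proves the duality, and Section~\ref{sec:orthant} applies it to the orthant. The factorization is proved in Section~\ref{sec:factor}. Section~\ref{sec:final} lists some open questions.

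\section{Basic results}\label{sec:basic}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e^i$ for the canonical unit vectors, $\SP^{n-1}$ for the unit sphere of $\R^n$, and $\R^n_+$, $\R^n_{++}$ for the nonnegative and the positive orthant. A cone is \emph{proper} if it is closed, convex and pointed, with nonempty interior. \emph{From now on $\K\subset\R^n$ is a proper cone, $\K^*$ is its dual cone, $\C:=\SP^{n-1}\cap\K$ and $\C^*:=\SP^{n-1}\cap\K^*$.} The cone $\K^*$ is proper as well, and $\K^{**}=\K$. A matrix $P\in\R^{m\times n}$ is \emph{$\K$-positive} if $P\C\subset\R^m_{++}$, that is, if its rows belong to $\inte\K^*$. This is an open condition on $P$.

Let $A$ be symmetric and put $q_A(x):=\langle Ax,x\rangle$. The \emph{index} of $A$ is the number of its negative eigenvalues, counted with multiplicity. The matrix $A$ is \emph{$\K$-copositive} if $q_A\geq0$ on $\C$, and \emph{strictly $\K$-copositive} if $q_A>0$ on $\C$. The prefix $\K$ is omitted for the nonnegative orthant. A nonzero copositive matrix is \emph{extreme} if, whenever it is the sum of two copositive matrices, both are nonnegative multiples of it. It is \emph{exceptional} if it is not the sum of a positive semidefinite and a nonnegative matrix. The \emph{graph} of a symmetric matrix $N$ joins $i$ to $j$ when $N_{ij}\neq0$, and $N$ is \emph{irreducible} if its graph is connected. On $\R^k\times\R^p$ we use the quadratic form
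\[
Q(u,w):=\|w\|^2-\|u\|^2 .
\]

Reduced singular homology and reduced \v Cech cohomology, both with integer coefficients, are denoted by $\tilde H_i$ and $\check H^i$. In degree $-1$ these groups are $\mathbb Z$ for the empty set and $0$ for every other set. We need the Vietoris--Begle theorem and Alexander duality; see \cite[Chapter~6]{Spanier}.

\begin{theorem}\label{th:top}
\begin{enumerate}
\item[(a)] A continuous surjection between compact metric spaces, all of whose fibres are contractible, induces isomorphisms of the groups $\check H^i$.
\item[(b)] If $F\subset\SP^{k-1}$ is compact, then $\tilde H_i(\SP^{k-1}\setminus F)\cong\check H^{k-2-i}(F)$ for all $i$. In particular, $\check H^{k-1}(F)\neq0$ if and only if $F=\SP^{k-1}$.
\end{enumerate}
\end{theorem}

A map is \emph{nonexpansive} if it does not increase Euclidean distances. The next result is due to Brehm \cite{Brehm}.

\begin{theorem}\label{th:brehm}
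Every nonexpansive map from a finite subset of $\R^p$ into $\R^p$ extends to a nonexpansive map $f:\R^p\to\R^p$ with the following property: $\R^p$ is covered by a locally finite family of closed convex polyhedra, on each of which $f$ agrees with an affine isometry.
\end{theorem}

We also record two standard facts of linear algebra.

\begin{lemma}\label{le:linear}
\begin{enumerate}
\item[(a)] If a quadratic form $q$ is positive semidefinite and a quadratic form $q'$ is positive at every nonzero zero of $q$, then $q+\epsilon q'$ is positive definite for all small $\epsilon>0$.
\item[(b)] If symmetric matrices $M_\epsilon$ tend to a nonsingular matrix $M$ as $\epsilon\to0$, then $M_\epsilon=R_\epsilon MR_\epsilon\tp$ for small $\epsilon$, where $R_\epsilon\to{\rm I}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $q$ is bounded below by a positive constant on the compact set of unit vectors where $q'\le0$. For (b), the map $R\mapsto RMR\tp$ into the symmetric matrices has a surjective derivative at ${\rm I}$.
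\end{proof}

\section{Sub-level sets of quadratic functions on spherically convex sets}\label{sec:duality}

For a nonsingular symmetric matrix $B$ define
\[
X:=\{x\in\C~:~q_B(x)<0\},\qquad Y:=\{y\in\C^*~:~q_{B^{-1}}(y)\le0\}.
\]
The choice $B=A-c{\rm I}$ gives the two sets of the introduction. The idea of the following proof is to cut $X$ into slices on which the form has a single negative eigenvalue. Each slice is convex, for the reason exploited in \cite[Lemma~1]{FNX1}.

\begin{theorem}\label{th:duality}
Let $B$ be a nonsingular symmetric matrix of index $k\geq1$. Then $X$ is homotopy equivalent to an open subset of $\SP^{k-1}$, and
\[
\tilde H_i(X)\cong\check H^{k-2-i}(Y),\qquad i\geq-1 .
\]
\end{theorem}
\begin{proof}
A substitution $x\mapsto Tx$, $y\mapsto (T\tp)^{-1}y$ preserves the duality of cones, and it changes $X$ and $Y$ only by homeomorphisms. So we may assume that $\R^n=\R^k\times\R^p$ and $q_B=q_{B^{-1}}=Q$. Write $x=(u,w)$ and $y=(a,b)$, and put
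\[
X_0:=\{(\theta,w)\in\inte\K~:~\|\theta\|=1,\ \|w\|<1\}.
\]
This set is open in $\SP^{k-1}\times\R^p$. Hence its projection $\Omega$ to $\SP^{k-1}$ is open.

First we show that $X$ is homotopy equivalent to $\Omega$. Fix a unit vector $e\in\inte\K$, and let $\varphi(x)$ be half the distance from $x$ to $\{Q\geq0\}$. The normalized vectors $x+t\varphi(x)e$, $t\in[0,1]$, define a homotopy which preserves both $X$ and $X\cap\inte\K$ and ends in the latter set. Thus $X$ is homotopy equivalent to $X\cap\inte\K$, which is radially homeomorphic to $X_0$. The projection $X_0\to\Omega$ has convex fibres, and near each point of $\Omega$ it has a section with constant $w$. A partition of unity gives a continuous section over all of $\Omega$. Moving along segments in the fibres retracts $X_0$ onto this section, which proves the claim.

Now let $F:=\SP^{k-1}\setminus\Omega$ and consider the compact set
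\[
Z:=\{(\theta,(a,b))\in\SP^{k-1}\times\C^*~:~\langle a,\theta\rangle+\|b\|\le0\}.
\]
A point $\theta$ belongs to $F$ exactly when the convex set $\{\theta\}\times\{\|w\|<1\}$ misses $\inte\K$. By separation, this holds exactly when some $(a,b)\in\C^*$ is nonpositive on that set, that is, when $\langle a,\theta\rangle+\|b\|\le0$. So the first projection maps $Z$ onto $F$. Its fibres are spherical sections of nonzero pointed closed convex cones, and hence are contractible.

The second projection maps $Z$ onto $\{(a,b)\in\C^*:\|b\|\le\|a\|\}=Y$. For $(a,b)\in Y$ we have $a\neq0$, and the fibre $\{\theta:\langle -a,\theta\rangle\geq\|b\|\}$ is a nonempty closed cap of radius at most $\pi/2$. It is contractible too. By Theorem~\ref{th:top},
\[
\tilde H_i(X)\cong\tilde H_i(\Omega)\cong\check H^{k-2-i}(F)\cong\check H^{k-2-i}(Z)\cong\check H^{k-2-i}(Y).\qedhere
\]
\end{proof}

The case $i=-1$ is a theorem of the alternative.

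\begin{corollary}\label{cor:alternative}
A nonsingular symmetric matrix $B$ of index $k\geq1$ is $\K$-copositive if and only if $\check H^{k-1}(Y)\neq0$.
\end{corollary}

\begin{example}
Let $k=1$. Then $X$ is empty exactly when $Y$ is disconnected, and $X$ meets both convex components of $\{q_B<0\}$ exactly when $Y$ is empty. If an eigenvector for the negative eigenvalue lies in $\K^*$, as assumed in \cite[Lemma~1]{FNX1}, then $Y\neq\emptyset$, and so $X$ is empty or spherically convex.
\end{example}

Han and Mangasarian \cite{HanMangasarian} proved that if $B$ is strictly $\K$-copositive and $B^{-1}$ is $\K^*$-copositive, then $B$ is positive definite. The next theorem describes what happens without strictness.

\begin{theorem}\label{th:inverse}
Let $B$ be a nonsingular $\K$-copositive matrix of index $k\geq1$. Then the zero set $\mathcal Z:=\{x\in\C:q_B(x)=0\}$ embeds in $\SP^{k-1}$. Moreover, $B^{-1}$ is $\K^*$-copositive if and only if $\mathcal Z$ is homeomorphic to $\SP^{k-1}$.
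\end{theorem}
\begin{proof}
Assume again that $q_B=Q$. Every zero has a positive multiple $(\theta,w)$ with $\|\theta\|=\|w\|=1$. If $(\theta,w)$ and $(\theta,w')$ are two such vectors in $\K$, then
\[
0\le Q(2\theta,w+w')=-\|w-w'\|^2 .
\]
So $(u,w)\mapsto u/\|u\|$ is injective on the compact set $\mathcal Z$, and hence is an embedding. Apply Corollary~\ref{cor:alternative} to the matrix $B^{-1}$ and the cone $\K^*$. The corresponding set $Y$ is $\mathcal Z$. Therefore $B^{-1}$ is $\K^*$-copositive if and only if $\check H^{k-1}(\mathcal Z)\neq0$, and Theorem~\ref{th:top}(b) completes the proof.
\end{proof}

\subsection{Quadratic functions on the spherical nonnegative orthant}\label{sec:orthant}

Let $N\in\R^{m\times m}$ be symmetric and nonnegative, with zero diagonal. It determines the simplicial complex
\[
\Delta(N):=\{\sigma\subset\{1,\dots,m\}~:~N_{ij}=0\text{ for all }i,j\in\sigma\}.
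\]

\begin{definition}
Such a matrix $N$ is a \emph{sphere matrix} if it is nonsingular and $\Delta(N)$ is a triangulation of $\SP^{k-1}$, where $k$ is the index of $N$.
\end{definition}

\begin{theorem}\label{th:sphere}
Let $N\in\R^{m\times m}$ be symmetric, nonsingular and nonnegative, with zero diagonal.
\begin{enumerate}
\item[(a)] $N^{-1}$ is copositive if and only if $N$ is a sphere matrix.
\item[(b)] If $N$ is an irreducible sphere matrix, then $N^{-1}$ is extreme. If moreover $m>2$, then $N^{-1}$ is exceptional.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $N$ is copositive, and its index is positive because its trace is zero. A vector $s\in\R^m_+$ satisfies $q_N(s)=0$ exactly when $\supp s\in\Delta(N)$. So the zero set of $q_N$ on the spherical orthant is a geometric realization of $\Delta(N)$, and (a) follows from Theorem~\ref{th:inverse}.

For (b), suppose that $N^{-1}=B_1+B_2$ with $B_1,B_2$ copositive. The vector $x^i:=Ne^i$ is nonnegative and $q_{N^{-1}}(x^i)=N_{ii}=0$. Hence $x^i$ minimizes both $q_{B_1}$ and $q_{B_2}$ on $\R^m_+$, and so $B_1x^i$ and $B_2x^i$ are nonnegative. Their sum is $e^i$. Consequently $B_1N=D$ is a nonnegative diagonal matrix. Since $ND=NB_1N$ is symmetric, we have $D_{ii}=D_{jj}$ whenever $N_{ij}\neq0$. By irreducibility $D$ is a multiple of ${\rm I}$. Thus $B_1$, and likewise $B_2$, is a nonnegative multiple of $N^{-1}$.

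Finally, suppose that $N^{-1}$ is not exceptional. Being extreme and indefinite, it must then be nonnegative. An extreme nonnegative matrix has only one nonzero entry up to symmetry, so its rank is at most two. Hence $m\le2$.
\end{proof}

\begin{example}
The adjacency matrix $N$ of a pentagon has eigenvalues $2\cos(2\pi j/5)$, so its index is two. The complex $\Delta(N)$ is again a pentagon, and thus $N$ is a sphere matrix. The matrix $2N^{-1}$ is circulant with first row $(1,1,-1,-1,1)$. Up to the order of the variables, this is the Horn matrix.
\end{example}

\begin{example}
Let $D_r\in\R^{12\times12}$ have entry $1$ when two vertices of the icosahedron are at graph distance $r$, and $0$ otherwise. The joint eigenvalues of $(D_1,D_2,D_3)$ are $(5,5,1)$, $(-1,-1,1)$ and $(\pm\sqrt5,\mp\sqrt5,-1)$, with multiplicities $1$, $5$, $3$ and $3$. Thus $N:=D_2+2D_3$ has eigenvalues $7$, $1$ and $-2\mp\sqrt5$, and its index is three. It is irreducible, and $\Delta(N)$ is the surface of the icosahedron. Therefore
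\[
7N^{-1}=10\,{\rm I}-4D_1+3D_2-4D_3
\]
is an exceptional extreme copositive matrix.
\end{example}

We now construct sphere matrices of every index. Let $\Delta$ be a simplicial complex with vertices $1,\dots,m$ and let $V=[v^1\cdots v^m]\in\R^{k\times m}$. We call $(\Delta,V)$ a \emph{fan} in $\R^k$ if $s\mapsto Vs$ is a bijection from $\{s\in\R^m_+:\supp s\in\Delta\}$ onto $\R^k$. In this case $\Delta$ triangulates $\SP^{k-1}$. The \emph{cones} of the fan are those generated by the sets $\{v^i:i\in\sigma\}$, $\sigma\in\Delta$. The \emph{coordinate fan} has the vectors $\pm e^1,\dots,\pm e^k$, and its faces are the sets without an opposite pair.

To \emph{subdivide} an edge $\{i,j\}\in\Delta$ with weights $\alpha,\beta>0$, add the vector $v^{m+1}:=\alpha v^i+\beta v^j$. The faces of the new complex are the sets
\begin{equation}\label{eq:faces}
\sigma\quad(\sigma\in\Delta),\qquad\sigma\cup\{m+1\}\quad(\sigma\cup\{i,j\}\in\Delta),\qquad\text{where }\{i,j\}\not\subset\sigma .
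\end{equation}
The result is again a fan: the point $Vs$ has the new coordinate $\min\{s_i/\alpha,s_j/\beta\}$. This is the usual edge subdivision; see \cite{LutzNevo}. A fan is \emph{elementary} if it arises from the coordinate fan by finitely many subdivisions.

\begin{definition}
A symmetric nonnegative matrix $N$ with zero diagonal is \emph{adapted} to the fan $(\Delta,V)$ if $\Delta(N)=\Delta$ and $q_N$ is positive definite on $\ker V$.
\end{definition}

\begin{lemma}\label{le:adapted}
\begin{enumerate}
\item[(a)] A matrix adapted to a fan in $\R^k$ is a sphere matrix of index $k$.
\item[(b)] Let $N$ be adapted to $(\Delta,V)$, let $\{i,j\}\in\Delta$ be an edge and let $\alpha,\beta>0$. Put $\Pi:=[\,{\rm I}_m\ \ \alpha e^i+\beta e^j\,]$. Then, for all small $\epsilon>0$, the matrix
\[
N_\epsilon:=\Pi\tp N\Pi+\epsilon\left(e^i(e^j)\tp+e^j(e^i)\tp\right)\in\R^{(m+1)\times(m+1)}
\]
is adapted to the subdivided fan.
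\item[(c)] Every elementary fan has an adapted matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $Nr=0$. Choose $s\in\R^m_+$ with $\supp s\in\Delta$ and $Vs=Vr$. Then $s-r\in\ker V$ and $q_N(s-r)=q_N(s)=0$, so $r=s$ is nonnegative. The same applies to $-r$. Hence $r=0$, and $N$ is nonsingular. Its index is at most $k$, because $\ker V$ has codimension $k$. Since the cones of the fan cover $\R^k$, some face has at least $k$ vertices. So $q_N$ vanishes on a subspace of dimension $k$, and the index is at least $k$.

(b) The matrix $N_\epsilon$ is nonnegative with zero diagonal. Its leading block differs from $N$ only in that the entries $(i,j)$ and $(j,i)$ are positive. For $l\le m$ its entry $(l,m+1)$ is $\alpha N_{li}+\beta N_{lj}$. Hence $\Delta(N_\epsilon)$ consists of the sets \eqref{eq:faces}. The new vectors are the columns of $V\Pi$. On $\ker V\Pi$ the form of $\Pi\tp N\Pi$ is positive semidefinite, and it vanishes only on the multiples of $\alpha e^i+\beta e^j-e^{m+1}$. At this vector the form of $e^i(e^j)\tp+e^j(e^i)\tp$ equals $2\alpha\beta>0$. Now apply Lemma~\ref{le:linear}(a).

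(c) For the coordinate fan, put $N_{ij}=1$ if $v^i=-v^j$ and $N_{ij}=0$ otherwise. Then $q_N(s)=\|s\|^2$ on $\ker V$. The general case follows from (b) by induction.
\end{proof}

\begin{lemma}\label{le:irreducible}
Let $N$ be adapted to a fan in $\R^k$, where $k\geq2$, and let $r\geq k-1$. One can subdivide $r$ edges successively so that every matrix adapted to the resulting fan is irreducible.
\end{lemma}
\begin{proof}
The graph of an adapted matrix depends only on the complex, and the complex has edges because $k\geq2$. One vertex from each component of the graph gives a face. A face has at most $k$ vertices, since $N$ is nonsingular of index $k$. So there are at most $k$ components. Subdividing $\{i,j\}$ joins $i$ to $j$ in the graph. It also joins the new vertex to every neighbour of $i$, and such a neighbour exists since $Ne^i\neq0$. Hence the number of components never increases. While there are several, we lower their number by choosing $i$ and $j$ in different ones.
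\end{proof}

\begin{corollary}\label{cor:extreme}
For all $k\geq2$ and $m\geq3k-1$ there is an exceptional extreme copositive matrix of order $m$ and index $k$ whose inverse is nonnegative.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{le:irreducible} to the coordinate fan with $r=m-2k$, and then use Lemma~\ref{le:adapted} and Theorem~\ref{th:sphere}.
\end{proof}

These matrices come in large families, since small symmetric changes of the positive entries of a sphere matrix give another sphere matrix. For $k=3$ the complex has $3m-6$ edges, so there are $(m-3)(m-4)/2$ free parameters.

\section{Factorization of strictly copositive matrices}\label{sec:factor}

We return to an arbitrary proper cone and prove \eqref{eq:factor}. Three lemmas prepare the proof. The first one finds a sphere of valid linear inequalities which is the graph of a nonexpansive map.

\begin{lemma}\label{le:selection}
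Let $k\geq1$, and suppose that $Q\geq0$ on a convex cone $\mathcal L\subset\R^k\times\R^p$ with nonempty interior. Then there is a nonexpansive map $b:\SP^{k-1}\to\SP^{p-1}$ such that
\[
\langle\theta,u\rangle\le\langle b(\theta),w\rangle,\qquad\forall~\theta\in\SP^{k-1},\quad\forall~(u,w)\in\mathcal L .
\]
\end{lemma}
\begin{proof}
By Zorn's lemma, $\mathcal L$ is contained in a convex cone $\mathcal M$ which is maximal among the convex cones on which $Q\geq0$.

The projection of $\mathcal M$ to $\R^p$ is not the whole space. Indeed, $\mathcal M$ has interior points, so it contains two points $(u,w)$ and $(u',w)$ with $u\neq u'$. If it contained a point $(u'',-w)$, then it would contain $(u+u'',0)$ and $(u'+u'',0)$, and $Q$ is negative at one of these. The projection is therefore a convex cone lying in a half-space. So there is $e\in\R^p\setminus\{0\}$ with $\langle e,w\rangle\geq0$ on $\mathcal M$.

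Fix $\theta\in\SP^{k-1}$. The form $Q$ is negative on the open convex cone $\mathcal O:=\{(u,w):\|w\|<\langle\theta,u\rangle\}$. Hence some nonzero linear functional is nonnegative on $\mathcal M$ and nonpositive on $\mathcal O$. Every nonzero functional which is nonpositive on $\mathcal O$ is a positive multiple of some $(-\theta,b_0)$ with $\|b_0\|\le1$. Choose $t\geq0$ so that $b(\theta):=b_0+te$ has norm one. Then
\begin{equation}\label{eq:valid}
\langle b(\theta),w\rangle-\langle\theta,u\rangle\geq0,\qquad\forall~(u,w)\in\mathcal M .
\end{equation}

The vector $z:=(\theta,b(\theta))$ satisfies $Q(z)=0$. For $x=(u,w)\in\mathcal M$ and $\tau\geq0$, inequality \eqref{eq:valid} gives
\[
Q(x+\tau z)=Q(x)+2\tau\left(\langle b(\theta),w\rangle-\langle\theta,u\rangle\right)\geq0 .
\]
By maximality, $z\in\mathcal M$. As this holds for every $\theta$, we may insert $(\theta',b(\theta'))$ in \eqref{eq:valid}. We obtain $\langle b(\theta),b(\theta')\rangle\geq\langle\theta,\theta'\rangle$. All four vectors have norm one, so $b$ is nonexpansive.
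\end{proof}

The second lemma replaces $b$ by a piecewise linear map.

\begin{lemma}\label{le:folding}
Let $p\geq k\geq1$, let $b:\SP^{k-1}\to\SP^{p-1}$ be nonexpansive and let $\delta>0$. There are an elementary fan in $\R^k$ and a nonexpansive map $g:\R^k\to\R^p$ such that $g$ agrees with a linear isometry on each cone of the fan and $\|g(\theta)-b(\theta)\|\le\delta$ on $\SP^{k-1}$.
\end{lemma}
\begin{proof}
Take a finite $\delta/2$-net $\Theta\subset\SP^{k-1}$, and regard $\R^k$ as a subspace of $\R^p$. The map on $\Theta\cup\{0\}$ which equals $b$ on $\Theta$ and fixes $0$ is nonexpansive. Let $f$ be its extension from Theorem~\ref{th:brehm}. For $\theta\in\Theta$ and $t\in[0,1]$ we have $\|f(t\theta)\|\le t$ and $\|f(t\theta)-b(\theta)\|\le1-t$, which forces $f(t\theta)=tb(\theta)$. Near the origin only finitely many of the polyhedra occur. Each of them coincides there with a cone, and the corresponding isometries are linear. Hence
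\[
g(v):=\lim_{t\downarrow0}f(tv)/t,\qquad v\in\R^k,
\]
is well defined and nonexpansive. It agrees with a linear isometry on each of finitely many polyhedral cones covering $\R^k$, which we call pieces. Also $g=b$ on $\Theta$, and therefore $\|g-b\|\le\delta$ on $\SP^{k-1}$.

Describe the pieces by finitely many linear inequalities $\ell\geq0$. Start from the coordinate fan and treat the functionals $\ell$ one at a time. If an edge $\{i,j\}$ satisfies $\ell(v^i)>0>\ell(v^j)$, subdivide it so that $\ell$ vanishes at the new vector. This lowers the number of such edges by one. After finitely many steps $\ell$ does not change sign on any cone of the fan, and later subdivisions preserve this property.

Finally, take a cone of the resulting fan and a piece which contains one of its relative interior points. Each functional defining the piece is nonnegative at this point and does not change sign on the cone. So it is nonnegative on the cone, and the cone lies in the piece.
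\end{proof}

The third lemma shows that one subdivision can absorb a square.

\begin{lemma}\label{le:absorb}
Let $N$ be adapted to a fan $(\Delta,V)$, let $\{i,j\}\in\Delta$ be an edge, let $P\in\R^{m\times n}$ be $\K$-positive and let $h\in\R^n$. Subdivide $\{i,j\}$ with weights $\alpha=\beta=1$. Then there are a matrix $\hat N$ adapted to the new fan and a $\K$-positive matrix $\hat P$ such that
\[
\hat P\tp\hat N^{-1}\hat P=P\tp N^{-1}P+hh\tp .
\]
\end{lemma}
\begin{proof}
Put $d:=e^i+e^j$. The matrix of Lemma~\ref{le:adapted}(b) has the form
\[
N_\epsilon=\begin{bmatrix}M_\epsilon&Nd\\ d\tp N&0\end{bmatrix},\qquad M_\epsilon\to N\quad\text{as }\epsilon\downarrow0 .
\]
Let $d_\epsilon:=M_\epsilon^{-1}Nd$, and let $s_\epsilon:=-\langle Nd,d_\epsilon\rangle$ be the Schur complement of $M_\epsilon$. Then $d_\epsilon\to d$ and $s_\epsilon\to-q_N(d)=0$. For small $\epsilon>0$, both $M_\epsilon$ and $N_\epsilon$ are nonsingular with the same index as $N$, the latter by Lemma~\ref{le:adapted}. Hence $s_\epsilon>0$. Block inversion gives
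\[
q_{N_\epsilon^{-1}}(\xi,\tau)=q_{M_\epsilon^{-1}}(\xi)+\frac{(\tau-\langle d_\epsilon,\xi\rangle)^2}{s_\epsilon},\qquad(\xi,\tau)\in\R^m\times\R .
\]
Write $M_\epsilon=R_\epsilon NR_\epsilon\tp$ as in Lemma~\ref{le:linear}(b), and define
\[
P_\epsilon x:=\left(R_\epsilon Px,\ \langle d_\epsilon,R_\epsilon Px\rangle+\sqrt{s_\epsilon}\,\langle h,x\rangle\right).
\]
Then $q_{N_\epsilon^{-1}}(P_\epsilon x)=q_{N^{-1}}(Px)+\langle h,x\rangle^2$. As $\epsilon\downarrow0$, the matrix $P_\epsilon$ tends to the matrix obtained by appending to $P$ the sum of its rows $i$ and $j$. This limit is $\K$-positive. So we may take $\hat N=N_\epsilon$ and $\hat P=P_\epsilon$ with $\epsilon$ small.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\K\subset\R^n$ be a proper cone, let $A\in\R^{n\times n}$ be symmetric and let $k\geq2$. The following statements are equivalent:
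\begin{enumerate}
\item[(a)] $A$ is strictly $\K$-copositive and has at most $k$ negative eigenvalues.
\item[(b)] $A=P\tp N^{-1}P$ for some $m$, some sphere matrix $N\in\R^{m\times m}$ of index $k$ and some $\K$-positive matrix $P\in\R^{m\times n}$.
\end{enumerate}
Moreover, $N$ can be chosen irreducible and adapted to an elementary fan. In that case $N^{-1}$ is an exceptional extreme copositive matrix.
\end{theorem}
\begin{proof}
(b)$\Rightarrow$(a). By Theorem~\ref{th:sphere}, $N^{-1}$ is copositive. A zero $\xi\in\R^m_{++}$ of its quadratic form would be an interior minimizer, and would give $N^{-1}\xi=0$. So $q_A(x)=q_{N^{-1}}(Px)>0$ on $\C$. Also, the index of $P\tp N^{-1}P$ does not exceed that of $N^{-1}$.

(a)$\Rightarrow$(b). We proceed in four steps.

\emph{Step 1: a polyhedral sphere of strict inequalities.} By the spectral theorem, adding zero rows if necessary, we can write
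\[
q_A(x)=\|Wx\|^2-\|Ux\|^2,\qquad U\in\R^{k\times n},\quad W\in\R^{p\times n},\quad p\geq k .
\]
Since $\K$ is pointed, $\conv\C$ is a compact subset of $\K\setminus\{0\}$. Hence $Q>0$ on the compact convex set $\mathcal D:=\{(Ux,Wx):x\in\conv\C\}$. Choose $\rho>0$ such that $Q>0$ on the closed $\rho$-neighbourhood of $\mathcal D$. Apply Lemma~\ref{le:selection} to the cone spanned by this neighbourhood, and evaluate its inequality at $(u+\rho\theta,w)$. This gives
\[
\langle b(\theta),w\rangle-\langle\theta,u\rangle\geq\rho,\qquad\forall~\theta\in\SP^{k-1},\quad\forall~(u,w)\in\mathcal D .
\]
Take $\delta>0$ with $\delta\|w\|<\rho$ on $\mathcal D$, and let the fan $(\Delta,V)$ and the map $g$ be given by Lemma~\ref{le:folding}. The map $g$ is positively homogeneous, so
\[
\langle g(v),Wx\rangle-\langle v,Ux\rangle>0,\qquad\forall~v\neq0,\quad\forall~x\in\C .
\]
In particular, with $G:=[g(v^1)\cdots g(v^m)]$, the matrix $G\tp W-V\tp U$ is $\K$-positive.

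\emph{Step 2: a sphere matrix.} Put $N_0:=G\tp G-V\tp V$. Since $g$ preserves norms and is nonexpansive, $N_0$ is nonnegative. Since $g$ is a linear isometry on each cone, $(N_0)_{ij}=0$ whenever $i$ and $j$ lie in a common face. Clearly $q_{N_0}\geq0$ on $\ker V$.

By Lemma~\ref{le:adapted}(c), the fan has an adapted matrix $N_1$. By Lemma~\ref{le:linear}(a), after multiplying $N_1$ by a small positive number we have $N_1+V\tp V=L\tp L$ for some $L\in\R^{m\times m}$. For $t\in(0,1)$ define
\[
N:=(1-t)N_0+tN_1,\qquad P:=\sqrt{1-t}\,G\tp W-V\tp U .
\]
The matrix $N$ has the same zero entries as $N_1$, and $q_N$ is positive definite on $\ker V$. So $N$ is adapted to $(\Delta,V)$, and it is a sphere matrix of index $k$. Fix $t$ so small that $P$ is $\K$-positive.

\emph{Step 3: $A-P\tp N^{-1}P$ is positive semidefinite.} On $\R^k\times\R^p\times\R^m$ consider the nondegenerate bilinear form
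\[
[(u,w,z),(u',w',z')]:=-\langle u,u'\rangle+\langle w,w'\rangle+\langle z,z'\rangle,
\]
which has index $k$. For $i=1,\dots,m$ and $x\in\R^n$ put
\[
y^i:=\left(v^i,\ \sqrt{1-t}\,g(v^i),\ \sqrt t\,Le^i\right),\qquad\tilde x:=(Ux,Wx,0).
\]
Then $[y^i,y^j]=N_{ij}$, $[y^i,\tilde x]=(Px)_i$ and $[\tilde x,\tilde x]=q_A(x)$. On the span of the $y^i$ the form is nondegenerate and already has index $k$. Hence it is positive definite on the orthogonal complement of this span with respect to $[\cdot,\cdot]$. The vector $x':=\tilde x-\sum_i(N^{-1}Px)_i\,y^i$ belongs to that complement. Therefore
\[
q_A(x)=q_{N^{-1}}(Px)+[x',x']\geq q_{N^{-1}}(Px).
\]

\emph{Step 4: equality.} By Step~3 we can write $A-P\tp N^{-1}P=h_1h_1\tp+\dots+h_rh_r\tp$. Allowing zero vectors, we may assume that $r\geq k-1$. Apply Lemma~\ref{le:absorb} to $h_1,\dots,h_r$ in turn, choosing the edges as in Lemma~\ref{le:irreducible}. We arrive at a factorization of $A$ with a $\K$-positive matrix and an irreducible matrix adapted to an elementary fan in $\R^k$. By Lemma~\ref{le:adapted}(a) the latter is a sphere matrix of index $k$. Its order exceeds two, so the last assertion follows from Theorem~\ref{th:sphere}(b).
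\end{proof}

Steps 1--3 are also valid for $k=1$, which is the range of \cite[Lemma~1]{FNX1}. The sphere then consists of two points, and we obtain that $A-yz\tp-zy\tp$ is positive semidefinite for some $y,z\in\inte\K^*$. Thus, for strictly copositive matrices, the classical decomposition into a positive semidefinite and a nonnegative matrix suffices in that range. Polygons, beginning with the Horn pentagon, suffice for two negative eigenvalues, and triangulations of $\SP^2$ suffice for three.

Theorem~\ref{th:main} also gives a dual description of the value of \eqref{eq:problem}, with no gap.

\begin{corollary}\label{cor:value}
Let $A$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\mu$ be the value of \eqref{eq:problem}. Then $c<\mu$ if and only if $A-c{\rm I}=P\tp N^{-1}P$ for a sphere matrix $N$ and a $\K$-positive matrix $P$. If $\mu\le\lambda_{k+1}$ for some $k$ with $2\le k<n$, then sphere matrices of index $k$ suffice. Furthermore, the cone of $\K$-copositive matrices is the closure of the set of matrices \eqref{eq:factor}.
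\end{corollary}
\begin{proof}
The matrix $A-c{\rm I}$ is strictly $\K$-copositive exactly when $c<\mu$, and its index is at most $k$ when $c<\lambda_{k+1}$. Now apply Theorem~\ref{th:main}. For the last statement, take $A$ with $\mu\geq0$ and let $c\uparrow0$.
\end{proof}

\section{Final remarks}\label{sec:final}

On the orthant, a factorization \eqref{eq:factor} together with the list of subdivided edges can be verified by checking signs, one matrix identity and the inertia of $N$. It is not an efficient test of copositivity, a problem which is co-NP-complete \cite{MurtyKabadi}, and our proof gives no estimate of the order $m$. It would be useful to know how the least $m$ depends on $k$ and on the distance from $A$ to the boundary of the copositive cone.

We leave two further questions open. The first is whether every matrix on the boundary of the copositive cone of the orthant has the form \eqref{eq:factor} with a nonnegative $P$. A positive answer would derive all extreme copositive matrices from sphere matrices. The second is which triangulated spheres occur as $\Delta(N)$. They must be flag complexes, that is, determined by their edges. The elementary fans do not account for all of them, since an elementary fan in $\R^3$ has a vertex of degree four and the icosahedron has none.

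\begin{thebibliography}{99}

\bibitem{AHD} A.~Afonin, R.~Hildebrand, and P.~J.~C. Dickinson. The extreme rays of the $6\times6$ copositive cone. {\em J. Global Optim.}, 79:153--190, 2021.

\bibitem{AgrachevLerario} A.~Agrachev and A.~Lerario. Systems of quadratic inequalities. {\em Proc. Lond. Math. Soc.}, 105:622--660, 2012.

\bibitem{Baston} V.~J.~D. Baston. Extreme copositive quadratic forms. {\em Acta Arith.}, 15:319--327, 1969.

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem{Brehm} U.~Brehm. Extensions of distance reducing mappings to piecewise congruent mappings on $\R^m$. {\em J. Geom.}, 16:187--193, 1981.

\bibitem{BundfussDur} S.~Bundfuss and M.~D\"ur. Algorithmic copositivity detection by simplicial partition. {\em Linear Algebra Appl.}, 428:1511--1523, 2008.

\bibitem{DGK} J.~Danciger, F.~Gu\'eritaud, and F.~Kassel. Convex cocompactness in pseudo-Riemannian hyperbolic spaces. {\em Geom. Dedicata}, 192:87--126, 2018.

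\bibitem{KlerkPasechnik} E.~de~Klerk and D.~V. Pasechnik. Approximation of the stability number of a graph via copositive programming. {\em SIAM J. Optim.}, 12:875--892, 2002.

\bibitem{Diananda} P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. {\em Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{Dickinson} P.~J.~C. Dickinson. A new certificate for copositivity. {\em Linear Algebra Appl.}, 569:15--37, 2019.

\bibitem{DickinsonZeeuw} P.~J.~C. Dickinson and R.~de~Zeeuw. Generating irreducible copositive matrices using the stable set problem. {\em Discrete Appl. Math.}, 296:103--117, 2021.

\bibitem{FNX1} O.~P. Ferreira, S.~Z. N\'emeth, and L.~Xiao. On the spherical quasi-convexity of quadratic functions. {\em Linear Algebra Appl.}, 562:205--222, 2019. (Numbering as in the 2018 preprint.)

\bibitem{FNX2} O.~P. Ferreira, S.~Z. N\'emeth, and L.~Xiao. On the spherical quasi-convexity of quadratic functions on spherically subdual convex sets. {\em J. Optim. Theory Appl.}, 187:1--21, 2020. (Numbering as in arXiv:1905.06891.)

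\bibitem{HallNewman} M.~Hall, Jr. and M.~Newman. Copositive and completely positive quadratic forms. {\em Proc. Cambridge Philos. Soc.}, 59:329--339, 1963.

\bibitem{HanMangasarian} S.-P. Han and O.~L. Mangasarian. Conjugate cone characterization of positive definite and semidefinite matrices. {\em Linear Algebra Appl.}, 56:89--103, 1984.

\bibitem{Hildebrand2012} R.~Hildebrand. The extreme rays of the $5\times5$ copositive cone. {\em Linear Algebra Appl.}, 437:1538--1547, 2012.

\bibitem{Hildebrand2017} R.~Hildebrand. Copositive matrices with circulant zero support set. {\em Linear Algebra Appl.}, 514:1--46, 2017.

\bibitem{HUS} J.-B. Hiriart-Urruty and A.~Seeger. A variational approach to copositive matrices. {\em SIAM Rev.}, 52:593--629, 2010.

\bibitem{HoffmanPereira} A.~J. Hoffman and F.~Pereira. On copositive matrices with $-1,0,1$ entries. {\em J. Combin. Theory Ser. A}, 14:302--309, 1973.

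\bibitem{KS} M.~Kashiwara and P.~Schapira. Integral transforms with exponential kernels and Laplace transform. {\em J. Amer. Math. Soc.}, 10:939--972, 1997.

\bibitem{LutzNevo} F.~H. Lutz and E.~Nevo. Stellar theory for flag complexes. {\em Math. Scand.}, 118:70--82, 2016.

\bibitem{Maddocks} J.~H. Maddocks. Restricted quadratic forms, inertia theorems, and the Schur complement. {\em Linear Algebra Appl.}, 108:1--36, 1988.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. {\em Duke Math. J.}, 29:341--346, 1962.

\bibitem{MurtyKabadi} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. {\em Math. Program.}, 39:117--129, 1987.

\bibitem{Spanier} E.~H. Spanier. {\em Algebraic Topology}. McGraw-Hill, New York, 1966.

\bibitem{Zhang} D.~Zhang. Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants. arXiv:2606.27004, 2026.

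\end{thebibliography}

\end{document}
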